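# HOW MANY NUMBERS DOES IT TAKE TO COMMUNICATE A POSTERIOR?

Claude

*Autonomous unpublished manuscript*

An analyst summarizes a posterior on a bounded scalar parameter for the audience studied by Andrews and Shapiro (2026). Losses are bounded by $\lambda$, priors are proportional to a central prior times a weight between $\omega^{-1}$ and $\omega$, and losses and weights have bounded signed variation. We find the best guarantee available from any $k$ continuous statistics of the posterior. When agents take the summary at face value, the minimax regret is exactly $\lambda\min\{1,2\omega^2/(\omega^2+k)\}$, and evenly spaced quantiles attain it. The value does not change if the analyst adds a finite label, or if the posterior is known to be smooth and unimodal. With $d$ parameters, and each agent concerned with one of them, $k$ is replaced by $\lfloor k/d\rfloor$. When agents have two actions and apply Bayes's rule to the $k$ statistics, the minimax expected regret is exactly $\lambda\omega^2/(2\omega^2+k-1)$ for odd $k$.

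KEYWORDS: Statistical communication, minimax regret, quantiles, necklace splitting.

## 1. INTRODUCTION

A TABLE OF RESULTS has room for only a few numbers per parameter. Economists usually print two, and Athey and Imbens (2023) ask what the third should be. To answer such a question, it helps to know how much any third number, or any $k$th number, can accomplish.

Andrews and Shapiro (2026, henceforth AS) supply a criterion. Their analyst reports an approximate posterior. Each reader reweights it to reflect her own prior and acts as though the result were exact. AS bound the readers' regret by a multiple of the signed Kolmogorov (SK) distance between the report and the posterior. They recommend a two-number normal report when this distance is small, and the whole distribution otherwise. This leaves open whether a better short report could make the second option unnecessary.

In this paper, we optimize over reports. A *convention* consists of $k$ statistics that vary continuously with the posterior, a finite label, and an arbitrary rule for reading these as a distribution. We take the parameter to be bounded and use the audience that AS propose, in which $\lambda$ bounds the stakes and $\omega$ bounds prior disagreement. The smallest worst-case regret of any convention is then exactly

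$$\lambda\min\left\{1,\frac{2\omega^2}{\omega^2+k}\right\}.$$

Evenly spaced quantiles attain this value for every $\omega$ at once. A convention with at most $\omega^2$ numbers guarantees nothing. When $\omega=2$, holding regret to a tenth of the stakes takes 76 numbers.

We then ask whether the analyst can escape the bound. Knowing that the posterior is smooth and unimodal does not help. Neither does summarizing several parameters jointly for agents who each care about one of them. Agents who know the convention and apply Bayes's rule to the statistics gain at most a factor of three. For such agents with two actions, we find the exact value at every odd $k$. Restricting the priors does help. If all weights are monotone, the dependence on $\omega$ is logarithmic, and quantiles concentrated in the tails attain the optimal order.

This paper makes two main contributions. The first is a lower bound that applies to every convention. Continuity is a standard discipline on message spaces in mechanism design (Mount and Reiter (1974)) and in approximation theory, where DeVore, Howard, and Micchelli (1989) use the Borsuk–Ulam theorem to determine optimal orders. We use the necklace-splitting construction of Hobby and Rice (1965) and Alon (1987), which rests on topological results of the kind in Bárány, Shlosman, and Szűcs (1981). The construction is theirs. We add a reduction to decision problems that loses nothing, together with an extension to several parameters.

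The second contribution is the matching upper bound. It is well known that $k$ quantiles determine a CDF to within $1/(k+1)$. We show that reweighting multiplies the *odds* of the SK distance by at most $\omega^2$, which lowers the coefficient in the AS bound from $4\omega^2-2$ to $2\omega^2$. The closest optimality results we know concern streaming memory (Cormode and Veselý (2020)) and binary search. For the latter, Megow, Stein, and Verschae (2026) compare bits, moments, and linear measurements, and find quantiles optimal among bit encodings up to constants. We know of no earlier exact minimax regret over all continuous summaries of a posterior.

Our results concern the worst case. They do not preclude faster rates under quantitative smoothness restrictions, and they do not say that a given normal report is poor. They show that, absent such restrictions, a data-dependent check like that of AS cannot be replaced by a better short convention.

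Section 2 sets out the problem and Section 3 solves it. Section 4 treats agents who apply Bayes's rule, and Section 5 treats other audiences. The Appendix contains the proofs.

## 2. REPORTING CONVENTIONS AND THEIR REGRET

In this section, we recall the AS audience and define the class of conventions.

### 2.1. *The Audience*

The target parameter $\theta$ lies in $[0,1]$. Write $\mu$ for the analyst's central posterior and $\nu$ for the reported distribution, and let $\mu(f)=\int f\,d\mu$. The *signed variation* $V(f)$ is the larger of the total increase and the total decrease of $f$. For $\omega\ge1$, define

$$\mathcal F=\{f:0\le f\le1,\ V(f)\le1\},\qquad \mathcal W=\{w:\omega^{-1}\le w\le\omega,\ V(w)\le\omega-\omega^{-1}\}.$$

An agent has a loss $L$ with $L(a,\cdot)\in\lambda\mathcal F$ for each action $a$. Her prior is proportional to the central prior times a weight $w\in\mathcal W$, as in DeRobertis and Hartigan (1981). Her posterior is therefore $\mu_w$, where $\mu_w(f)=\mu(wf)/\mu(w)$. She acts as if it were $\nu_w$, and her regret is her excess expected loss under $\mu_w$.

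The audience contains all such agents. By Theorem 1 of AS, the supremum of their regrets is

$$\bar R(\nu;\mu)=\sup\{\mu_w(\ell_1-\ell_0):\ \ell_0,\ell_1\in\lambda\mathcal F,\ w\in\mathcal W,\ \nu_w(\ell_1-\ell_0)\le0\}.$$

The SK metric, which is the metric of Kuiper (1960), is $d_{\rm SK}(\mu,\nu)=\sup_J|\mu(J)-\nu(J)|$, where $J$ ranges over intervals. Lemma 1 of AS states that it equals $\sup_{f\in\mathcal F}|\mu(f)-\nu(f)|$. Equivalently,

$$|\mu(f)-\nu(f)|\le V(f)\,d_{\rm SK}(\mu,\nu)\quad\text{whenever }V(f)<\infty.\tag{1}$$

AS deduce that $\bar R(\nu;\mu)\le\lambda(4\omega^2-2)\,d_{\rm SK}(\mu,\nu)$.

EXAMPLE—Job Training: An analyst estimates the share $\theta$ of participants whom a training program places in work. Each agent runs a local office and must choose which programs to offer. Her loss is the probability of missing an annual placement target, so $\lambda=1$. With $\omega=2$, her prior odds between two values of $\theta$ may be up to four times the analyst's.

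### 2.2. *Conventions*

We allow $d\ge1$ target parameters, with each agent's loss and weight depending on one of them. Unless we say otherwise, $d=1$. Let $\mathcal P$ be the set of distributions on $[0,1]^d$ whose densities are bounded and bounded away from zero, equipped with the $L^1$ distance. Write $\mu^j$ for the $j$th marginal of $\mu$.

DEFINITION 1: A *convention of length $k$* consists of

- a continuous statistic $T:\mathcal P\to\mathbb R^k$;
- a label $Y:\mathcal P\to\{1,\dots,M\}$, for some finite $M$;
- a reading rule, which assigns distributions $\nu^1,\dots,\nu^d$ on $[0,1]$ to each value of $(T,Y)$.

Means, standard deviations, covariances, higher moments, quantiles, and tail probabilities are all continuous on $\mathcal P$. The label and the reading rule need not be continuous. The label might record the outcome of a diagnostic, or name the parametric family that fits best. If the analyst chooses among several lists of statistics, $k$ counts the statistics on all of the lists.

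Some restriction on $T$ is necessary, because one real number can encode any distribution. Even discontinuous switching among continuous statistics permits drastic compression (Krieg, Novak, and Ullrich (2024)). Section 4.2 considers finite precision as an alternative restriction.

The best available guarantee is

$$R^*(k,d)=\inf_{\text{conventions of length }k}\ \sup_{\mu\in\mathcal P}\ \max_{j\le d}\ \bar R\big(\nu^j(T(\mu),Y(\mu));\mu^j\big).$$

## 3. AN EXACT LIMIT ON THE REGRET FROM A CONVENTION

We first sharpen the AS bound and apply it to quantiles. We then show that no convention does better.

### 3.1. *A Procedure Based on Quantiles*

For $\delta\in[0,1]$, let

$$h(\delta)=\frac{\omega^2\delta}{1+(\omega^2-1)\delta}.$$

This is the probability whose odds are $\omega^2$ times the odds of $\delta$.

LEMMA 1—Reweighting and the SK Metric: *Let $\mu,\nu$ be distributions on $[0,1]$ with $d_{\rm SK}(\mu,\nu)\le\delta\le1$. Then $d_{\rm SK}(\mu_w,\nu_w)\le h(\delta)$ for every $w\in\mathcal W$. Consequently, $\bar R(\nu;\mu)\le\lambda\min\{1,2h(\delta)\}$.*

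Lemma 1 suggests the following convention.

**Procedure 1: Reporting evenly spaced quantiles.**

- **Set** $q=\lfloor k/d\rfloor$.
- **Report** the quantiles of each marginal at levels $1/(q+1),\dots,q/(q+1)$.
- **Read** the report as placing mass $1/(q+1)$ on each of these quantiles and on the endpoint $1$.

### 3.2. *Optimality Among All Conventions*

Our main result is the following.

THEOREM 1—Exact Limit on Regret: *For all $k\ge0$, $d\ge1$, and $\omega\ge1$,*

$$R^*(k,d)=\lambda\min\left\{1,\frac{2\omega^2}{\omega^2+\lfloor k/d\rfloor}\right\},$$

*and Procedure 1 attains this value. The value is unchanged if the supremum is restricted to posteriors with independent coordinates whose marginal densities are infinitely differentiable and strictly decreasing.*

To see the idea, take $d=1$. Necklace splitting produces many posteriors that share a value of $T$ but are concentrated on disjoint sets. A fixed fraction of these sets consist of at most $k+1$ intervals. Any reading of the common report must almost entirely miss one of them. It then overlooks the mass on those intervals and places mass in the gaps between them. An agent whose prior emphasizes one interval and the adjoining gap suffers from both errors. A convexity argument shows that her regret is smallest when the masses are even, which is the case that Procedure 1 produces.

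AS accept a conventional report when no agent's regret exceeds a tolerance $\kappa$. Theorem 1 gives the length of the shortest convention that is always accepted.

COROLLARY 1: *Let $0<\kappa<\lambda$. Some convention of length $k$ has regret at most $\kappa$ at every $\mu\in\mathcal P$ if and only if*

$$k\ge d\left\lceil\omega^2\left(\frac{2\lambda}{\kappa}-1\right)\right\rceil.$$

EXAMPLE—Job Training, Continued: With a common prior, the best two numbers guarantee regret $2/3$, and the best three guarantee $1/2$. With $\omega=2$, four numbers guarantee nothing. A guarantee of $0.1$ then requires exactly 76 numbers, whereas the AS bound would call for 139 quantiles.

### 3.3. *Conventions Tailored to a Model*

A convention in Definition 1 must serve for all posteriors, and it may use the data only through the posterior. Neither feature is responsible for the bound. Consider a trial of $K$ doses, with data $X\sim\mathrm N(\beta,I_K)$ and central prior $\beta\sim\mathrm N(0,I_K)$. The target is the best dose, $\theta=K^{-1}\arg\max_i\beta_i$.

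PROPOSITION 1—The Limit in a Gaussian Model: *Fix $k$, $M$, $\lambda$, $\omega$, and $\varepsilon>0$. For all sufficiently large $K$, any report of $k$ continuous functions of $X$ and an $M$-valued label, however it is read, has regret at least $R^*(k,1)-\varepsilon$ at some $X$.*

Here the posterior for $\beta$ is exactly normal. The limit therefore binds for a function of a Bernstein–von Mises parameter, the kind of target that AS consider in their Section 5.2.2.

REMARK 1: AS scale $w$ to integrate to one under the central prior, while we leave its scale free. Imposing their normalization does not affect any upper bound in this paper. It leaves Theorem 1 unchanged if the worst case also ranges over central priors. Our other lower bounds then hold with $\omega$ in place of $\omega^2$.

REMARK 2: Procedure 1 is read as a discrete distribution, whereas AS ask that reports be dominated by the central prior. Requiring the reading to have a density preserves the lower bound. With one additional number, a bandwidth, such a reading comes arbitrarily close to $R^*(k,d)$.

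## 4. AN AUDIENCE THAT UNDERSTANDS THE CONVENTION

Remark 1 of AS considers agents who know the reporting rule and update by Bayes's rule, as in Andrews and Shapiro (2021). AS observe that their bound is not sharp for such agents. In this section, we determine how much these agents gain.

### 4.1. *Continuous Reports*

A *study* has finitely many outcomes $x$, which occur with probabilities $\alpha_x$ and lead to central posteriors $\mu_x\in\mathcal P$. Its central prior is $\pi^*=\sum_x\alpha_x\mu_x$, and its likelihood is $\alpha_x\,d\mu_x/d\pi^*$.

A *Bayesian agent* knows the study and $T$, observes $T(\mu_x)$, and acts optimally. There is no label. Her *expected regret* is her Bayes risk minus the Bayes risk she would attain by observing $x$. Let $R^{\rm Bayes}(k)$ be the infimum, over continuous $T:\mathcal P\to\mathbb R^k$, of the supremum of expected regret over studies and agents with two actions.

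THEOREM 2—Limit for Bayesian Agents: *For all $k\ge1$ and $\omega\ge1$,*

$$\frac{\lambda\omega^2}{2\omega^2+2\lfloor k/2\rfloor}\le R^{\rm Bayes}(k)\le\frac{\lambda\omega^2}{2\omega^2+k-1}.$$

*Evenly spaced quantiles satisfy the upper bound. The two bounds coincide when $k$ is odd.*

A Bayesian agent can always imitate one who takes the report at face value. For agents with any finite number of actions, the minimax expected regret therefore lies between the lower bound in Theorem 2 and $R^*(k,1)$. These differ by a factor of at most three. We do not determine the exact value in that case, or for two actions and even $k$.

The proof of Theorem 2 needs only two posteriors, and neither has tall spikes. This yields a further conclusion for the original audience.

COROLLARY 2: *Fix $\gamma\in\mathcal P$, for example a truncated normal. Over posteriors in $\mathcal P$ whose density is at most twice that of $\gamma$, every convention of length $k$ without a label has worst-case regret $\bar R$ of at least $2\lambda\omega^2/(2\omega^2+k)$.*

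For fixed $\omega$, the ratio of this bound to $R^*(k,1)$ tends to one as $k$ grows.

EXAMPLE—Job Training, Continued: Suppose that $\omega=2$ and that each office chooses between two programs after applying Bayes's rule. For a guarantee of $0.1$, 33 numbers suffice and 31 do not.

### 4.2. *Reports of Finite Precision*

A bound of the same form holds without continuity if we count bits. The proof adapts a standard entropy argument (e.g., Nayak (1999)).

PROPOSITION 2—Limit for Finite Reports: *For each integer $b\ge1$, there is a study such that every report taking at most $2^b$ values, even a randomized one, leaves some two-action Bayesian agent with expected regret at least $\lambda\omega^2/\{10(\omega^2+2b)\}$.*

## 5. NARROWER AND BROADER AUDIENCES

The factor $\omega^2$ comes from priors that emphasize an interior range of values. If agents are simply optimists or pessimists, far shorter reports suffice. Let $R^{\rm mon}(k)$ be the analogue of $R^*(k,1)$ when $\mathcal W$ is restricted to monotone functions.

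PROPOSITION 3—Monotone Weights: *Let $\omega>1$ and $\Lambda=2\omega^2\log\omega/(\omega^2-1)$. Then*

$$\frac\lambda2\min\left\{1,\frac{\Lambda}{k+1}\right\}\le R^{\rm mon}(k)\le\lambda\min\left\{1,\frac{22\Lambda}{k+1}\right\}.$$

*The upper bound is achieved by the quantiles at levels $a_1,\dots,a_k$, where $0=a_0<\dots<a_{k+1}=1$ are evenly spaced on the scale*

$$G(a)=\log\frac{1+(\omega^2-1)a}{1+(\omega^2-1)(1-a)}.$$

For large $\omega$, this scale is close to the logit, so the report concentrates on the tails. Relative-error quantile summaries rest on a similar idea (Cormode et al. (2023)).

In the other direction, Theorem 1 requires that each agent care about a single parameter.

PROPOSITION 4—Losses That Depend on Two Parameters: *Let $d=2$ and $\omega=1$. Allow all losses with values in $[0,\lambda]$ that are nondecreasing in both parameters, and let the reading rule return a joint distribution. Then every convention, of any length, has worst-case regret $\lambda$.*

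## APPENDIX: PROOFS

Set $\lambda=1$, $\rho=\omega^2$, and $c=\rho-1$. Rescale weights so that $1\le w\le\rho$ and $V(w)\le c$. Let $\psi(x)=x/(1-x)$, and note that $h(1/n)=\rho/(\rho+n-1)$. Write $U_A$ for the uniform distribution on $A$, $U$ for the uniform distribution on the whole parameter space, and $\|\cdot\|$ for the $L^1$ norm.

It is convenient to order $[0,1]$ cyclically. An *arc* is an interval or the complement of an interval. We have

$$V(f)=\tfrac12\sup\sum_{i=0}^{n}|f(t_{i+1})-f(t_i)|,\tag{2}$$

where the supremum is over $t_0\le\dots\le t_n$ and $t_{n+1}=t_0$. The reason is that the last term equals the absolute difference between the increase and the decrease along $t_0,\dots,t_n$. Thus $V$ is a seminorm, and the indicator of any arc lies in $\mathcal F$.

We use three elementary facts.

**(a) Stability.** If $|g|\le1$, then $|\mu_w(g)-\mu'_w(g)|\le2\rho\|\mu-\mu'\|$. Indeed, the difference equals $(\mu-\mu')\big(w(g-\mu'_w(g))\big)/\mu(w)$, and $\mu(w)\ge1$. The constraint defining $\bar R$ does not involve $\mu$, so $\bar R(\nu;\cdot)$ is $2\rho$-Lipschitz.

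**(b) Slack.** Let $g=\ell_1-\ell_0$ with $\ell_0,\ell_1\in\mathcal F$, and suppose that $\nu_w(g)\le\eta$ for some $\eta\ge0$. Then $\bar R(\nu;\mu)\ge\mu_w(g)-2\eta$. To see this, use the losses $\ell_1/(1+\eta)$ and $(\ell_0+\eta)/(1+\eta)$.

**(c) Test agents.** Let $A,B$ be disjoint arcs whose union $I$ is an arc, and let $|t|\le1$. Then

$$w=1+c1_I,\qquad g=1_A-1_B+t1_{I^c}\tag{3}$$

are an admissible weight and a difference of two members of $\mathcal F$. For $t\ge0$, take $\ell_1=(1-t)1_A+t1_{B^c}$ and $\ell_0=1_B$. For $t<0$, apply the same decomposition to $-g$.

PROOF OF LEMMA 1: We may assume $\delta<1$. Since complements of arcs are arcs, it suffices to bound $\Delta=\mu_w(J)-\nu_w(J)$ from above for an arc $J$ with $J$ and $J^c$ nonempty. Let $\alpha=\inf_Jw$ and $\beta=\inf_{J^c}w$.

For $t\in J^c$, the function $w1_J+w(t)1_{J^c}$ has signed variation at most $V(w)$. This holds because the points in (2) that fall in $J^c$ are cyclically consecutive and can be replaced by $t$. Hence $V(w1_J)\le c+\beta$, and likewise $V(w1_{J^c})\le c+\alpha$. Put

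$$a=\nu(w1_J),\quad b=\mu(w1_{J^c}),\quad S=a+b,\quad x=(c+\beta)\delta,\quad y=(c+\alpha)\delta.$$

Also put $S_0=\nu(J)+\mu(J^c)$, so that $S\ge S_0\ge1-\delta>0$. By (1), $\mu(w)\le S+x$ and $\nu(w)\le S+y$. The Cauchy–Schwarz inequality then gives

$$1-\Delta=\frac b{\mu(w)}+\frac a{\nu(w)}\ge\frac b{S+x}+\frac a{S+y}\ge\frac{S^2}{S^2+bx+ay}.$$

Now $a\le\rho\nu(J)$, $b\le\rho\mu(J^c)$, and $(\alpha-1)\nu(J)+(\beta-1)\mu(J^c)\le S-S_0$. Therefore

$$bx+ay=\delta\{\rho S+(\beta-1)b+(\alpha-1)a\}\le\rho\delta(2S-S_0)\le\rho\delta\frac{S^2}{S_0}\le\rho\psi(\delta)S^2.$$

It follows that $1-\Delta\ge1/(1+\rho\psi(\delta))=1-h(\delta)$, which is the first claim.

If $\nu_w(\ell_1-\ell_0)\le0$, then (1) gives $\mu_w(\ell_1-\ell_0)\le(\mu_w-\nu_w)(\ell_1-\ell_0)\le2h(\delta)$. The bound $\bar R\le1$ is immediate. *Q.E.D.*

The lower bound in Theorem 1 uses two further lemmas.

LEMMA 2: *If $\mu$ is concentrated on a union $A$ of at most $m$ disjoint intervals, then for every $\nu$,*

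$$\bar R(\nu;\mu)\ge\min\{1,2h(1/m)\}-4\rho\,\nu(A).$$

PROOF: List the nonempty intervals in order as $A_1,\dots,A_n$. Let $B_j$ be the possibly empty arc between $A_j$ and the next interval in cyclic order. The arcs $I_j=A_j\cup B_j$ partition $[0,1]$. Put

$$p_j=\mu(A_j),\qquad u_j=\nu(I_j),\qquad t_j=\min\{1,\rho\psi(u_j)\},$$

with $\psi(1)=\infty$. Both the $p_j$ and the $u_j$ sum to one.

Define $w_j,g_j$ by (3) from $A_j,B_j,t_j$. Then

$$\nu(w_jg_j)=2\rho\nu(A_j)-\rho u_j+t_j(1-u_j)\le2\rho\nu(A).$$

Since $\nu(w_j)\ge1$, fact (b) gives $\bar R(\nu;\mu)\ge R_j-4\rho\nu(A)$, where

$$R_j=\mu_{w_j}(g_j)=\frac{\rho p_j+t_j(1-p_j)}{\rho p_j+1-p_j}.$$

If $t_j=1$ or $p_j=1$ for some $j$, then $R_j=1$ and we are done. Otherwise $n\ge2$, and for every $j$,

$$1-R_j=\frac{1-\rho\psi(u_j)}{1+\rho\psi(p_j)},$$

with a positive numerator. By convexity, the averages of $\psi(u_j)$ and of $\psi(p_j)$ are each at least $\psi(1/n)$. The smallest of the ratios is at most the ratio of the sums, so

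$$\min_j(1-R_j)\le\frac{1-\rho\psi(1/n)}{1+\rho\psi(1/n)}=1-2h(1/n)\le1-2h(1/m).\qquad\textit{Q.E.D.}$$

For a prime $r$, let $E_N$ be the set of nonnegative $N\times r$ matrices whose entries sum to one and which have at most one positive entry in each row. Let $\sigma$ shift the columns cyclically. The next lemma is classical.

LEMMA 3: *If $n\ge1$, $N>(r-1)n$, and $\Phi:E_N\to\mathbb R^n$ is continuous, then $\Phi(z)=\Phi(\sigma z)=\dots=\Phi(\sigma^{r-1}z)$ for some $z$.*

PROOF: Dold's (1983) theorem states that, for a nontrivial finite group, there is no continuous equivariant map from a $j$-connected space to a finite complex of dimension at most $j$ on which the group acts freely (see Matoušek (2003, Section 6.2)).

The space $E_N$ is the $N$-fold join of $r$ points, so it is $(N-2)$-connected. Suppose the conclusion fails. Subtract from each of $\Phi(z),\dots,\Phi(\sigma^{r-1}z)$ their average, and normalize the resulting list. This gives a $\mathbb Z_r$-equivariant map to a sphere of dimension $(r-1)n-1\le N-2$. The action on the sphere is free because $r$ is prime. This contradicts Dold's theorem. *Q.E.D.*

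PROOF OF THEOREM 1: Let $q=\lfloor k/d\rfloor$.

*Step 1: The upper bound.* Marginal CDFs of members of $\mathcal P$ are continuous and strictly increasing, and $L^1$ convergence implies their uniform convergence. Quantiles are therefore continuous on $\mathcal P$. Under Procedure 1, the true marginal CDF exceeds the reported one by between $0$ and $1/(q+1)$ at every point. Hence $d_{\rm SK}\le1/(q+1)$, and Lemma 1 gives the upper bound.

*Step 2: A family of posteriors.* Fix a convention, a number $\varepsilon\in(0,1)$, and a prime $r$. Let $N=\lfloor(r-1)(1+k/d)\rfloor+1$. Then

$$dN>(r-1)(k+d),\qquad N\le r(1+k/d)\le r(q+2-1/d).\tag{4}$$

Divide the rows of $z\in E_{dN}$ into $d$ blocks of $N$ rows. Let $s_j(z)\in[0,1]$ be the sum of the entries in block $j$, divided by the largest of the $d$ block sums.

If $s_j>0$, cut $[0,1)$ into $N$ consecutive half-open intervals with lengths proportional to the row sums in block $j$. Let $A^j(z)$ be the union of the intervals whose rows have a positive entry in the first column. If $s_j=0$, let $A^j(z)$ be empty.

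The map $z\mapsto s_j(z)1_{A^j(z)}$ is continuous into $L^1$. Near a point with $s_j>0$, the endpoints move continuously, the nonzero rows keep their columns, and the remaining rows contribute short intervals. Near a point with $s_j=0$, the norm is at most $s_j(z)$.

Let $f_z^j$ be the density proportional to

$$1-(1-\varepsilon)s_j(z)+(1-\varepsilon)r\,s_j(z)1_{A^j(z)}.$$

This expression lies between $\varepsilon$ and $r$. The product distribution $\mu_z$ with these marginal densities therefore belongs to $\mathcal P$ and is continuous in $z$.

*Step 3: Many posteriors with the same statistic.* By (4), Lemma 3 applies to

$$\Phi(z)=\big(T(\mu_z),\ s_1(z)|A^1(z)|,\dots,s_d(z)|A^d(z)|\big),$$

where $|\cdot|$ denotes length. Take the resulting $z$, and choose $j$ with $s_j(z)=1$.

Shifting columns preserves row sums. The sets $A_i=A^j(\sigma^iz)$, $0\le i<r$, therefore partition $[0,1)$ and use at most $N$ intervals in total. They have equal lengths, so each has length $1/r$. The posteriors $\mu_{\sigma^iz}$ share one value of $T$, and their $j$th marginals are

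$$(1-\varepsilon)U_{A_i}+\varepsilon U.$$

*Step 4: Counting.* At most $N/(q+2)$ of the sets use $q+2$ or more intervals. By (4), at least $r/\{d(q+2)\}$ of them use at most $q+1$. Among these, at least $r/\{Md(q+2)\}$ share a label, and hence a reading $\nu^j$. The sets are disjoint, so one of them has $\nu^j(A_i)\le Md(q+2)/r$.

Apply Lemma 2 to $U_{A_i}$, and then apply fact (a). The regret at $\mu_{\sigma^iz}$ is at least

$$\min\left\{1,\frac{2\rho}{\rho+q}\right\}-\frac{4\rho Md(q+2)}r-4\rho\varepsilon.\tag{5}$$

Letting $r\to\infty$ and $\varepsilon\to0$ proves the formula.

*Step 5: Smooth decreasing densities.* For fixed $r$ and $\varepsilon$, each $f_z^j$ is a step function with at most $N$ pieces and with values in $[\varepsilon/r,r/\varepsilon]$. Convolve its periodic extension with a smooth, compactly supported probability kernel. Choose one kernel narrow enough that this moves every $f_z^j$ by at most $\varepsilon$ in $L^1$. The smoothed densities $\tilde f$ satisfy $|(\log\tilde f)'|<C$ for a constant $C$ that does not depend on $z$ or $j$.

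Next transform each coordinate by $\phi(x)=(e^{Cx}-1)/(e^C-1)$. The new density at $\phi(x)$ is proportional to $\tilde f(x)e^{-Cx}$, so it is smooth and strictly decreasing.

Both operations are continuous in $L^1$, so Step 3 applies with the transformed posteriors as the arguments of $T$. Applying $\phi^{-1}$ to both the posterior and the reading leaves $\bar R$ unchanged, since $\mathcal F$ and $\mathcal W$ are invariant under increasing bijections. Step 4 therefore gives (5), less a further $2\rho\varepsilon$ for the smoothing. *Q.E.D.*

PROOF OF COROLLARY 1: The infimum in Theorem 1 is attained. Solving $2\rho/(\rho+\lfloor k/d\rfloor)\le\kappa$ for $k$ gives the result. *Q.E.D.*

PROOF OF PROPOSITION 1: Choose a prime $r$ with $4\rho M(k+2)/r\le\varepsilon/2$, and let $K\ge N=(r-1)(k+1)+1$. For $z\in E_N$, let $X(z)$ be $C$ times the first column of $z$, padded with zeros. Apply Lemma 3 to the $k$ statistics of $X(z)$ together with the sum of the first column.

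At the resulting $z$, every column sums to $1/r$ and so has an entry of at least $1/(rN)$. Let $A_i$ be the set of doses at which $X(\sigma^iz)$ is positive. These $r$ sets are disjoint and contain at most $N$ points in total.

Since $\beta\mid X\sim\mathrm N(X/2,I_K/2)$, we can choose $C$, independently of $z$, so that the posterior at $X(\sigma^iz)$ gives $A_i$ probability at least $1-\varepsilon/(8\rho)$. It is then within $\varepsilon/(4\rho)$ in norm of a distribution on $A_i$. Single points are intervals, so Step 4 applies with $d=1$ and gives the claim. *Q.E.D.*

PROOF OF REMARKS 1 AND 2: Normalization shrinks the audience, so it preserves upper bounds. All of our lower bounds use weights proportional to $1+c1_I$ for an arc $I$.

In Theorem 1, either this weight is constant or both $I$ and $I^c$ have positive length. In the latter case, choose $\pi^*\in\mathcal P$ under which the relevant coordinate falls in $I$ with probability $1/(1+\omega)$. Then $\omega1_I+\omega^{-1}1_{I^c}$ integrates to one. Any $\mu\in\mathcal P$ is the posterior after an event with likelihood $\alpha\,d\mu/d\pi^*$, for small $\alpha>0$.

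For the other results, run the proofs with $\rho=\omega$. Under any central prior, the normalized version of $1+(\omega-1)1_I$ belongs to $\mathcal W$.

For Remark 2, let $n$ be a large multiple of $q+1$. Report also the smallest gap $\eta$, across all marginals, between consecutive quantiles at levels $0,1/n,\dots,1$. This statistic is positive and continuous. Spread each atom $x$ of the reading uniformly over $[x-\eta,x]$. The true CDF minus the reported CDF then lies in $[-1/n,1/(q+1)]$. Apply Lemma 1 and let $n$ grow. *Q.E.D.*

PROOF OF THEOREM 2: *Upper bound.* Two posteriors with the same evenly spaced quantiles are within $2/(k+1)$ of each other in the SK metric. Fix an agent, and let $D_x=(\mu_x)_w(\ell_1-\ell_0)$. By Lemma 1 and (1), the values of $D_x$ consistent with a given report lie in an interval of length at most $2h(2/(k+1))$.

Conditional on the report, the agent's expected regret is $\min\{\mathrm E D_+,\mathrm E D_-\}$, where $D_+$ and $D_-$ are the positive and negative parts. This is zero unless the interval is $[-b,a]$ with $a,b>0$. In that case $D_+/a+D_-/b\le1$, so the regret is at most

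$$\frac{ab}{a+b}\le\frac{a+b}4\le\frac12h\left(\frac2{k+1}\right)=\frac{\rho}{2\rho+k-1}.$$

*Lower bound.* Apply Steps 2 and 3 of the proof of Theorem 1 with $d=1$ and $r=2$. They partition the unit interval into sets $A^+$ and $A^-$ of length $1/2$, using at most $k+2$ intervals. The posteriors $\mu^\pm=(1-\varepsilon)U_{A^\pm}+\varepsilon U$ have the same value of $T$.

Assign the point $1$ to the last interval, and merge cyclic neighbors that belong to the same set. This leaves alternating arcs $A_1,B_1,\dots,A_n,B_n$, with $A_j\subseteq A^+$, $B_j\subseteq A^-$, and $n\le\lfloor k/2\rfloor+1$. We claim that some test agent (3) satisfies

$$(U_{A^+})_w(g)=-(U_{A^-})_w(g)\ge h(1/n).\tag{6}$$

If $n=1$, take $g=1_{A_1}-1_{B_1}$. If $n\ge2$, convexity gives an index $j$ at which $P=\rho\psi(2|A_j|)$ and $Q=\rho\psi(2|B_j|)$ satisfy $P+Q\ge2\rho\psi(1/n)$. Use $A_j$, $B_j$, and $t=(Q-P)/(2+P+Q)$ in (3). The two quantities on the left of (6) are then

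$$\frac{P+t}{P+1}=\frac{Q-t}{Q+1}=\frac{P+Q}{2+P+Q}\ge h(1/n),$$

which proves the claim.

Consider the study with posteriors $\mu^\pm$ and probabilities $\alpha_\pm\propto1/\mu^\pm(w)$. The agent regards its two outcomes as equally likely, and the report is the same at both. By (6) and fact (a), each action has regret at least $h(1/n)-4\rho\varepsilon$ at one of the outcomes. Her expected regret is at least half this amount. Use $h(1/n)\ge\rho/(\rho+\lfloor k/2\rfloor)$ and let $\varepsilon\to0$. *Q.E.D.*

PROOF OF COROLLARY 2: After transforming by the CDF of $\gamma$, we may take $\gamma=U$. The posteriors $\mu^\pm$ above have densities at most two and receive the same reading $\nu$. Either $\nu_w(g)\le0$ or $\nu_w(-g)\le0$. By (6), the regret at one of the two posteriors is at least $h(1/n)-4\rho\varepsilon$. Finally, $h(1/n)\ge2\rho/(2\rho+k)$, and $\varepsilon$ is arbitrary. *Q.E.D.*

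PROOF OF PROPOSITION 2: Divide $[0,1]$ into $n=2b$ equal intervals, and let $A_j,B_j$ be the two halves of the $j$th. Let the outcome $X$ be uniform on $\{-1,1\}^n$, with posterior density

$$1+\tfrac{10}{11}\sum_jX_j(1_{A_j}-1_{B_j}).$$

Agent $j$ is given by (3) with $A_j$, $B_j$, and $t=0$. Because $\mu_X(w)$ does not depend on $X$, she also regards $X$ as uniform. Moreover, $(\mu_X)_w(g)=\frac{10}{11}h(1/n)X_j$. Her expected regret is therefore $\frac{10}{11}h(1/n)e_j$, where $e_j\le1/2$ is her probability of guessing $X_j$ incorrectly.

Let $H_2$ denote binary entropy. Fano's inequality and subadditivity give

$$\sum_jH_2(e_j)\ge H(X\mid\text{report})\ge n-b=n/2.$$

Since $H_2(0.11)<1/2$, some $e_j$ is at least $0.11$. That agent's regret is at least $h(1/n)/10\ge\rho/\{10(\rho+2b)\}$. *Q.E.D.*

PROOF OF PROPOSITION 3: Let $m=k+1$, and note that $\Lambda=(\rho/c)\log\rho$.

*Lower bound.* We replace Lemma 2 in Step 4 by the following argument. In the notation of that lemma, let $F_j=p_1+\dots+p_j$ and $F_0=0$. The ratios $(1+cF_{j-1})/(1+cF_j)$ have product $1/\rho$, so one of them is at most $\rho^{-1/m}$.

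For that $j$, let $I$ be the initial segment of $[0,1]$ that ends with $A_j$. Take the monotone weight $w=1+c1_I$ and $g=1_{A_j}$. Then $\nu_w(g)\le\rho\nu(A)$, while

$$\mu_w(g)=\frac{\rho p_j}{1+cF_j}\ge\frac\rho c(1-\rho^{-1/m})\ge\frac12\min\{1,\Lambda/m\}.$$

Facts (a) and (b) hold for the restricted audience, and Step 4 completes the argument.

*Upper bound.* We may assume $\Lambda/m\le1/22$. The spacing on the scale $G$ is $s=2(\log\rho)/m\le1/11$, so $\tau=e^s-1\le1.1s$. Read the report as placing mass $a_i-a_{i-1}$ on the $a_i$-quantile, for $i=1,\dots,m$.

Between consecutive levels, each of $1+ca$ and $1+c(1-a)$ changes by a factor of at most $e^s$. Every initial or final segment $H$ therefore satisfies

$$|\mu(H)-\nu(H)|\le\frac\tau c\big(1+c\min\{\mu(H),1-\mu(H)\}\big).$$

This bound is symmetric under reflection, so it suffices to treat nonincreasing weights. Let $I,J$ be initial segments, $t\in[0,1]$, and $w=1+c1_I$. Applying the bound to $J$, $I\cap J$, and $I$ gives

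$$\big|(\mu-\nu)\big(w(1_J-t)\big)\big|\le\tau\left(\frac1c+\frac12\right)+2\tau\mu(w)\le\frac{5\rho\tau}{2c}\mu(w).$$

Every nonincreasing weight with values in $[1,\rho]$ is a mixture of such weights, so the outer inequality holds for it too. Taking $t=\nu_w(J)$ yields $|\mu_w(J)-\nu_w(J)|\le5\rho\tau/(2c)$. Hence $d_{\rm SK}(\mu_w,\nu_w)\le5\rho\tau/c$, and the regret is at most $10\rho\tau/c\le22\Lambda/m$. *Q.E.D.*

PROOF OF PROPOSITION 4: Fix a prime $r$ and let $N=(r-1)(k+1)+1$. For $1\le l\le N$, let $Q_l$ be the square on which $\lceil N\theta_1\rceil=l$ and $\lceil N\theta_2\rceil=N+1-l$. For $z\in E_N$, let

$$\mu_z\propto\varepsilon U+(1-\varepsilon)r\sum_lz_{l1}U_{Q_l}.$$

Apply Lemma 3 to $(T(\mu_z),\sum_lz_{l1})$. This yields $r$ posteriors with a common value of $T$, which place mass at least $1-\varepsilon$ on disjoint unions of squares. At least $r/M$ of them share a label, and hence a reading $\nu$. One of their unions $A$ therefore has $\nu(A)\le M/r$.

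The losses $\ell_0=1\{\lceil N\theta_1\rceil+\lceil N\theta_2\rceil>N+1\}$ and $\ell_1=\ell_0+1_A$ take values in $[0,1]$ and are nondecreasing in both coordinates. The adjustment in fact (b) preserves these properties. The regret is therefore at least $1-\varepsilon-2M/r$. Let $r\to\infty$ and $\varepsilon\to0$. *Q.E.D.*
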